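# A short convergence proof for the essentially decentralized interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposed interior point methods let networked systems solve non-convex problems with little central communication. Engelmann, Stomberg and Faulwasser proved local superlinear convergence of such a method by comparing its iterates with the central path. This paper gives a shorter, self-contained proof. If the steps failed to contract, their normalized errors would accumulate at a nonzero null vector of the KKT Jacobian, and no such vector exists. The argument needs no implicit function theorem, no bound on inverse Jacobians and no quadratic remainder estimate. It applies with continuous Hessians and the standard second-order condition. A scalar example shows how the rate depends on the timing of the barrier update.

## I. Introduction

Control and operation of networks lead to optimization problems with non-convex local constraints and linear coupling. The essentially decentralized interior point method (d-IP) of Engelmann, Stomberg and Faulwasser [1] reduces each Newton step to a Schur-complement system, which the subsystems solve inexactly. Its main guarantee is local superlinear convergence [1, Thm. 2], on which later work on energy networks relies [2].

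The proof in [1] follows Byrd, Liu and Nocedal [3]. It obtains the central path from the implicit function theorem and imports an estimate for the distance of a Newton step to this path. It then converts that estimate into one for the distance to the solution.

A more direct route is known for centralized methods. Their steps can be viewed as perturbed Newton steps for the original optimality conditions, see El-Bakry et al. [4] and Yamashita and Yabe [5]. Inexact linear solves are treated in [6]–[8]. The shortest earlier route known to us combines this view with nonsingularity of the Jacobian and the inexact Newton theory of Dembo, Eisenstat and Steihaug [9]. That theory is applied to decentralized SQP in [10]. Written out, this route still requires control of the inverse Jacobians on a neighborhood of the solution, as does the textbook analysis of Newton's method [11].

We keep the perturbed Newton view, but divide the step equation by the norm of the new error and pass to the limit. What remains is one homogeneous linear system at the solution. The ingredients are classical. Normalizing errors is a standard device in the stability theory of KKT systems [12]. The null-space computation goes back at least to Fiacco and McCormick [13], see also [14, Thm. 3.1]. Our contribution is to assemble them into a complete proof whose only analytic tools are the definition of the derivative and the Bolzano–Weierstrass theorem. No result from the references is used in the proofs.

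Section II fixes the notation, and Section III reduces a d-IP step to one equation. Section IV proves the convergence theorem. Section V examines the timing of the barrier update on an example.

## II. Preliminaries and problem statement

For a finite set $\mathcal S$ of subsystems, the problem is

$$
\min_x\ \sum_{i\in\mathcal S} f_i(x_i)\quad\text{s.t.}\quad g_i(x_i)=0,\ \ h_i(x_i)\le 0\ \ (i\in\mathcal S),\qquad \sum_{i\in\mathcal S}A_ix_i=b. \tag{1}
$$

We write $x,g,h$ for the stacked quantities, $f$ for the objective, and $Ax=\sum_iA_ix_i$. The Jacobians of $g$ and $h$ are $\nabla g$ and $\nabla h$.

Throughout, $\|\cdot\|$ is the maximum norm. A sequence $p^k\to p^\star$ converges *Q-superlinearly* if $\|p^{k+1}-p^\star\|=o(\|p^k-p^\star\|)$, and *R-superlinearly* if $\|p^k-p^\star\|^{1/k}\to0$. Neither notion depends on the norm.

### A. The primal-dual equations

Let $p=(x,v,\gamma,\mu,\lambda)$ collect the variables, the slacks $v$ and the multipliers. Put $V=\operatorname{diag}(v)$, $M=\operatorname{diag}(\mu)$ and

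$$
L=f+\gamma^\top g+\mu^\top(h+v)+\lambda^\top(Ax-b),\qquad H=\nabla_{xx}L .
$$

For a barrier parameter $\delta\ge0$, the primal-dual residual $F^\delta$ and its Jacobian $J$ are given by

$$
F^\delta(p)=\begin{pmatrix}\nabla_xL\\ V\mu-\delta\mathbf 1\\ g(x)\\ h(x)+v\\ Ax-b\end{pmatrix},\qquad
J(p)\,d=\begin{pmatrix}Hd_x+\nabla g^\top d_\gamma+\nabla h^\top d_\mu+A^\top d_\lambda\\ Md_v+Vd_\mu\\ \nabla g\,d_x\\ \nabla h\,d_x+d_v\\ Ad_x\end{pmatrix}. \tag{2}
$$

The matrix $J$ does not depend on $\delta$. We abbreviate $F=F^0$.

## III. The decomposed interior point step

### A. The d-IP iteration

Let $F_i^\delta$ consist of the rows in the first four blocks of $F^\delta$ that belong to subsystem $i$. Let $J_i$ be its Jacobian with respect to $p_i=(x_i,v_i,\gamma_i,\mu_i)$. Its Jacobian with respect to $\lambda$ is $\tilde A_i^\top$, where $\tilde A_i=(A_i\ \ 0\ \ 0\ \ 0)$.

Given $\delta>0$ and $p$ with $v,\mu>0$, d-IP forms

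$$
S=\sum_i\tilde A_iJ_i^{-1}\tilde A_i^\top,\qquad s=Ax-b-\sum_i\tilde A_iJ_i^{-1}F_i^\delta . \tag{3}
$$

An arbitrary inner algorithm returns $\Delta\lambda$ such that

$$
r=S\Delta\lambda-s\quad\text{satisfies}\quad\|r\|\le c_1\delta^\eta, \tag{4}
$$

with constants $c_1>0$ and $\eta>1$. The subsystems then compute

$$
\Delta p_i=-J_i^{-1}\big(F_i^\delta+\tilde A_i^\top\Delta\lambda\big). \tag{5}
$$

The Appendix shows that these operations are well defined near the solution under the assumptions of [1].

A *full step* is $p^+=p+\Delta p$. The stepsize rule of [1], with parameter $\beta>0$ and for $\delta<1$, accepts it exactly when $v^+\ge\delta^\beta v$ and $\mu^+\ge\delta^\beta\mu$. We omit the outer stopping test, so the sequence of iterates is infinite.

### B. One equation for the step

By (5), the local rows of $J\Delta p+F^\delta$ vanish. By (3) and (5), its coupling row is $A\Delta x+Ax-b=s-S\Delta\lambda=-r$. Hence every full step satisfies

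$$
J(p)(p^+-p)=-F(p)+w,\qquad w=(0,\ \delta\mathbf 1,\ 0,\ 0,\ -r), \tag{6}
$$

and (4) gives

$$
\|w\|\le(1+c_1)\,\delta\qquad\text{if }\delta\le1. \tag{7}
$$

The convergence proof uses nothing else about the decomposition.

*Remark 1 (Conventions):* In [1], the second block of $F^\delta$ is displayed after division by $V$. The analysis there uses the form (2), since it requires $F^0(p^\star)=0$ and $\|V\mu\|\le\|F^0\|$. Dividing this row of the linear system by $V$ leaves (3)–(5) unchanged. It produces the block $V^{-1}M$, whose minus sign in [1] is a misprint.

As in the proof of [1, Thm. 2], the step from $p^k$ to $p^{k+1}$ uses $\delta=\delta^{k+1}$. The algorithm listing in [1] uses $\delta^k$ instead. Section IV-B covers that version. □

## IV. Local convergence

Let $G$ be the Jacobian at $x^\star$ of the equality, coupling and active inequality constraints.

**Assumption 1 (Regularity of the solution):**

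- $F(p^\star)=0$ and $v^\star,\mu^\star\ge0$;
- $f,g,h$ are twice differentiable near $x^\star$, and $H$ is continuous at $p^\star$;
- $G$ has full row rank (LICQ);
- $H(p^\star)$ is positive definite on $\ker G$ (SOSC);
- $v^\star+\mu^\star>0$ (strict complementarity).

Assumption 1 of [1] implies these conditions. It requires in addition that $H$ be Lipschitz at $p^\star$ and positive definite on the whole space. The second item makes $F$ differentiable and $J$ continuous at $p^\star$.

We first bound the error after one step and then iterate the bound.

**Lemma 1 (Error after one step):** Let Assumption 1 hold. For every $q>0$ there is a $\rho>0$ such that, whenever $J(p)(p^+-p)=-F(p)+w$ and $\|p-p^\star\|\le\rho$,

$$
\|p^+-p^\star\|\le q\,\|p-p^\star\|+\|w\|/\rho .
$$

*Proof:* Suppose the claim fails for some $q$. Taking $\rho=1/n$ gives triples $(p_n,p_n^+,w_n)$ whose errors $e_n=p_n-p^\star$ and $e_n^+=p_n^+-p^\star$ satisfy

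$$
e_n\to0,\qquad \|e_n^+\|>q\|e_n\|+n\|w_n\|,\qquad J(p_n)e_n^+=J(p_n)e_n-F(p_n)+w_n .
$$

Both $J(p_n)e_n$ and $F(p_n)$ equal $J(p^\star)e_n+o(\|e_n\|)$. So the right-hand side of the last equation is $o(\|e_n\|)+w_n$, which is $o(\|e_n^+\|)$ by the inequality. The unit vectors $e_n^+/\|e_n^+\|$ therefore have an accumulation point $d$ with

$$
\|d\|=1,\qquad J(p^\star)\,d=0 .
$$

By (2), the second block of this system reads $\mu_j^\star[d_v]_j+v_j^\star[d_\mu]_j=0$ for each inequality $j$. Exactly one of $\mu_j^\star$ and $v_j^\star$ is nonzero. Thus $[d_v]_j=0$ for active $j$, and $[d_\mu]_j=0$ for inactive $j$. Let $y$ collect $d_\gamma$, $d_\lambda$ and the active entries of $d_\mu$. The other blocks give

$$
Hd_x+G^\top y=0,\qquad Gd_x=0 .
$$

Hence $d_x^\top Hd_x=0$, and SOSC yields $d_x=0$. Then $y=0$ by LICQ, and $d_v=-\nabla h\,d_x=0$. So $d=0$, a contradiction. ∎

The hypothesis $\delta^{k+1}=o(\|F(p^k)\|)$ of [1] can refer to the limit $k\to\infty$ or to the limit $p^k\to p^\star$. We cover both by assuming

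$$
\delta^{k+1}\le\big(\varepsilon_k+\varphi(p^k)\big)\,\|F(p^k)\|. \tag{8}
$$

Here $\varepsilon_k\ge0$ tends to zero, and $\varphi\ge0$ is continuous at $p^\star$ with $\varphi(p^\star)=0$. The first terms $\varepsilon_k$ need not be small.

**Theorem 1 (Local superlinear convergence, [1, Thm. 2]):** Let Assumption 1 hold, and fix $c_1$, $(\varepsilon_k)$ and $\varphi$. Then $p^\star$ has a neighborhood with the following property. If a d-IP iterate $p^{k_0}$ lies in it, and if all steps from $k_0$ on are full and satisfy (4) and (8), then $p^k\to p^\star$ Q-superlinearly.

*Proof:* Put $a_k=\|p^k-p^\star\|$. Differentiability gives a constant $P$ with $\|F(p)\|\le P\|p-p^\star\|$ near $p^\star$. So for $p^k$ in a ball around $p^\star$ that is independent of $k$, (8) gives $\delta^{k+1}\le1$, and then (7) gives

$$
\|w^k\|\le(1+c_1)P\big(\varepsilon_k+\varphi(p^k)\big)a_k .
$$

Given $q>0$, take $\rho$ from Lemma 1 for $q/2$ and set $C_q=(1+c_1)P/\rho$. Shrink the ball to a closed ball $B_q$ of radius at most $\rho$ on which $C_q\varphi\le q/2$. Then

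$$
a_{k+1}\le(q+C_q\varepsilon_k)\,a_k\qquad\text{whenever }p^k\in B_q . \tag{9}
$$

First take $q=1/2$. The factors in (9) tend to $1/2$, so only finitely many exceed one. Let $\Gamma\ge1$ be the product of those that do. If $\Gamma a_{k_0}$ is at most the radius of $B_{1/2}$, then by induction all later iterates stay in $B_{1/2}$. Thus (9) holds for all $k\ge k_0$, and $a_k\to0$.

Now let $q$ be arbitrary. Eventually $p^k\in B_q$ and $C_q\varepsilon_k\le q$, so $a_{k+1}\le2q\,a_k$. Hence $a_{k+1}=o(a_k)$. ∎

*Remark 2 (Comparison with earlier proofs):* Table I lists what each route needs once its citations are written out. Most of the saving over [1] comes from the known perturbed Newton view. The further saving over [9] is more modest: the normalization removes the perturbation lemma for inverses, and the single inequality (9) gives both convergence and rate. The price is that $\rho$ is not explicit. □

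**Table I.** Ingredients of the three routes.

| | central path [1], [3] | inexact Newton [9] | this paper |
|---|---|---|---|
| implicit function theorem | yes | no | no |
| quadratic remainder estimate | yes | no | no |
| control of $J(p)^{-1}$ near $p^\star$ | yes | yes | no |
| Jacobian-weighted norm | no | yes | no |
| $\ker J(p^\star)=\{0\}$ | imported | needed as input | proved above |

### A. The barrier update

The update rule of [1], with parameters $\theta,\kappa>0$, is

$$
\delta^{k+1}=\theta\max_{i\in\mathcal S}\left(\frac{v_i^{k\top}\mu_i^k}{n_{hi}}\right)^{1+\kappa}, \tag{10}
$$

where $n_{hi}$ is the number of inequalities of subsystem $i$. Each quotient is an average of entries of $F(p^k)$. Hence (8) holds with $\varepsilon_k=0$ and $\varphi=\theta\|F\|^\kappa$, and Theorem 1 applies.

### B. Delaying the barrier update

Lemma 1 also covers the version in which each barrier parameter is used one iteration later.

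**Corollary 1 (Delayed update):** In the setting of Theorem 1, let the step from $p^k$ to $p^{k+1}$ use $\delta=\delta^k$. If $\|p^{k_0}-p^\star\|$ and $\delta^{k_0}$ are small enough, then $p^k\to p^\star$ R-superlinearly.

*Proof:* Given $q>0$, take $\rho$ from Lemma 1. Put $D_q=(1+c_1)/(q\rho)$ and $u_k=a_k+D_q\delta^k$. Let $u_k$ be below a sufficiently small threshold, which depends on $q$ but not on $k$. Then Lemma 1 and (7) give $a_{k+1}\le qu_k$, while (8) gives $D_q\delta^{k+1}\le(q+D_qP\varepsilon_k)a_k$. Adding these yields

$$
u_{k+1}\le(2q+D_qP\varepsilon_k)\,u_k .
$$

For $q=1/4$, the product argument of Theorem 1 shows that $u_k\le\Gamma u_{k_0}$ for some constant $\Gamma$, and that $u_k\to0$. So $a_k\to0$ and $\delta^k\to0$. For every $q$ we then have $u_{k+1}\le3q\,u_k$ eventually, and hence $\limsup_k a_k^{1/k}\le3q$. ∎

## V. A scalar case study

We now show that Corollary 1 cannot be improved to a Q-superlinear rate, even for the rule (10). Thus the indexing in Theorem 1 is needed. Consider one subsystem without coupling,

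$$
\min_x\ x+\tfrac12x^2\quad\text{s.t.}\quad -x\le0 .
$$

The assumptions of [1] hold at $(x^\star,v^\star,\mu^\star)=(0,0,1)$. Let $0<\theta\le1$, $0<\kappa<1$ and $\beta\ge1$. This range includes the values used in the experiments of [1].

Start at $v^0=x^0>0$ and $\mu^0=1+x^0$. Full steps preserve $v=x$ and $\mu=1+x$. With $t_k=x^k(1+x^k)$, the delayed full-step iteration reads

$$
\Delta x^k=\frac{\delta^k-t_k}{1+2x^k},\qquad x^{k+1}=\frac{(x^k)^2+\delta^k}{1+2x^k},\qquad t_{k+1}=\delta^k+(\Delta x^k)^2,\qquad \delta^{k+1}=\theta t_k^{1+\kappa}.
$$

Choose $\delta^0=2t_0$. By the proof of Corollary 1, all $x^k$ and $\delta^k$ are as small as we wish if $x^0$ is small. We may therefore assume, for all $k$,

$$
x^k\le\tfrac12,\qquad\delta^k\le\tfrac12,\qquad t_k^{1-\kappa}\le\tfrac\theta2\,(1-2^{-\kappa}).
$$

Then $v^{k+1}\ge\delta^k/2\ge(\delta^k)^\beta v^k$ and $\mu^{k+1}\ge1\ge(\delta^k)^\beta\mu^k$. So the stepsize rule accepts every full step.

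We claim that $t_{k+1}\ge2t_k$ for all even $k$. For $k=0$ this follows from $t_1\ge\delta^0$. Suppose it holds for $k$, and write $t=t_{k+1}$. Then $\delta^{k+1}\le\theta(t/2)^{1+\kappa}\le t$, so $|\Delta x^{k+1}|\le t$. It follows that

$$
t_{k+2}\le\theta(t/2)^{1+\kappa}+t^2\le\tfrac\theta2\,t^{1+\kappa}=\tfrac12\delta^{k+2}\le\tfrac12t_{k+3},
$$

which proves the claim. Since $x(1+x)$ is increasing for $x>0$, the error $\|p^k-p^\star\|=x^k$ grows in every second step.

## VI. Summary and outlook

Local superlinear convergence of d-IP follows from the step equation, one limit and one null-space computation. The proof holds for any inner algorithm and under weaker regularity than [1] assumes. The rate is Q-superlinear if each barrier parameter is used immediately, and in general only R-superlinear if it is used one iteration later.

Like [1, Thm. 2], Theorem 1 assumes full steps; damped steps for centralized methods are analyzed in [4], [5]. Under the standard second-order condition alone, the theorem applies whenever the steps exist, but a local matrix $J_i$ may be singular. Computing the step in a decentralized way in that case requires additional measures.

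## Appendix

### A. The decomposed step is well defined

Theorem 1 concerns given iterates and does not depend on this appendix. Here we verify that (3)–(5) can be carried out. Positive definiteness of $S$ is stated in [1, Lem. 1]. The argument there takes a square root of an indefinite matrix, so we give a direct one.

**Lemma 2:** Let Assumption 1 hold with $H(p^\star)$ positive definite. For $p$ near $p^\star$ with $v,\mu>0$, every $J_i$ is invertible and $S$ is symmetric positive definite. In particular, (4) can be met.

*Proof:* For such $p$, the matrix $W=H+\nabla h^\top V^{-1}M\nabla h$ is symmetric positive definite, and the rows of $\nabla g$ and $A$ are jointly independent. Suppose $J_id_i=\tilde A_i^\top y$ for all $i$. Stacking these equations and using (2) gives $d_v=-\nabla h\,d_x$, $d_\mu=V^{-1}M\nabla h\,d_x$ and

$$
Wd_x+\nabla g^\top d_\gamma=A^\top y,\qquad\nabla g\,d_x=0. \tag{11}
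$$

If $y=0$, then $d_x^\top Wd_x=0$. Thus $d_x=0$, and then $d=0$. So every $J_i$ is invertible.

For two such pairs $(d,y)$ and $(d',y')$, (3) and (11) give $y^\top Sy'=y^\top Ad_x'=d_x^\top Wd_x'$. Hence $S$ is symmetric positive semidefinite. If $y^\top Sy=0$, then $d_x=0$ and $\nabla g^\top d_\gamma=A^\top y$. Independence of the rows forces $y=0$. ∎
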